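\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf Regression model selection without loss of minimaxity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
When the number of predictors is fixed, estimators that select the true model consistently have unbounded maximal risk relative to least squares. We show that this conflict disappears when the number $m$ of inactive variables is large. We work in the Gaussian linear model with known variance and prediction loss, for any full-rank design with $3\le p<n$. For every selection rule, there is an estimator that strictly dominates least squares and equals the least squares fit of the true model with probability at least the success probability of the rule minus $C\log p/\sqrt m$. For penalized criteria such as AIC and BIC, the estimator is explicit. For strong signals, the smallest selection error compatible with minimaxity is $\exp\{-(1-\log2+o(1))m/2\}$ on every design, and a constrained minimum criterion attains it. For fixed $m\ge3$, the signal strength that minimax selection requires on the worst design is $p^{2/(m-2)}$, up to logarithmic factors. Dominance and consistency extend to unknown variance when $n-p\ge C\log p$.

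\section{Introduction}

A fitted regression model is usually asked to do two things: identify the predictors that matter, and estimate the mean response well. We study whether the first task must be paid for in the second. Consider the linear model
\begin{equation}
Y\sim N(X\beta,\sigma^2I_n), \label{model}
\end{equation}
where $X$ is any fixed $n\times p$ matrix of rank $p$ and $3\le p<n$. An intercept common to all models can be projected out and fitted separately. The variance is known until Section 5. Let $A^t=\{j:\beta_j=0\}$ be the set of inactive variables and $m=|A^t|$. Write $\hat\beta$ and $\hat\beta^t$ for the least squares estimators in the full model and the true model. An estimator $\tilde\beta$ selects the variables at which it is non-zero, and its risk is
\[
\mathcal R(\tilde\beta,\beta)=E_\beta\|X\tilde\beta-X\beta\|^2/\sigma^2 .
\]
The estimator $\hat\beta$ is minimax with constant risk $p$. Hence $\tilde\beta$ is minimax exactly when its risk never exceeds $p$.

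Common practice is to choose a model by AIC (Akaike, 1974) or BIC (Schwarz, 1978) and then refit it. Yang (2005) and Leeb and P\"otscher (2008) showed that, for fixed $p$, selection consistency forces the maximal risk to diverge. The constrained minimum criterion (CMC) of Tsao (2021) takes the smallest model whose estimate lies in the likelihood ratio confidence region of level $1-\alpha$. It is correct with asymptotic probability at least $1-\alpha$. Since its estimate stays in the region, its risk is also bounded for fixed $\alpha$ and $p$. This suggests a sharper question. Can such a guarantee be had with no increase at all in the maximal risk, and if so, for which $\alpha$?

Earlier work gives partial answers. Positive-part James--Stein estimators are minimax and choose between the full model and one fixed submodel (Sclove, Morris and Radhakrishnan, 1972). Bickel (1984) studied the trade-off between risk at such a submodel and maximal risk. The minimax estimators of George (1986) shrink towards many submodels, but average over them and do not select. The closest results are those of Zhou and Hwang (2005) and Maruyama (2014), who constructed minimax thresholding estimators for normal means, that is, for orthogonal designs. Their thresholds tend to zero as the active coefficients grow, so they do not recover the true model for strong signals. We know of no earlier estimator that is minimax and recovers the true model among all subsets, even for orthogonal designs.

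We show that the answer is governed by $m$. On every design, the probability of correct selection of any rule can be matched, up to $C\log p/\sqrt m$ and at all $\beta$ simultaneously, by an estimator whose risk is everywhere below $p$. For strong signals, the best error probability of a minimax estimator is $\exp\{-(c^*+o(1))m\}$, where
\[
c^*=(1-\log2)/2\approx0.153 .
\]
In particular, for $m\ge1$ and sufficiently strong signals, minimaxity and consistent selection are compatible if and only if $m\to\infty$. When $m\ge3$ is fixed and $p$ grows, minimaxity has a second cost: on the worst design it raises the required signal strength from order $\sqrt{\log p}$ to $p^{2/(m-2)}$, up to logarithmic factors.

Section 2 constructs a minimax version of an arbitrary criterion. Section 3 studies its selection accuracy, and Section 4 proves the lower bounds. Section 5 treats unknown variance, and Section 6 discusses the scope of the results. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

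\section{The minimax version of a criterion}

Identify the column space of $X$ isometrically with $\R^p$, and put
\[
y=X\hat\beta/\sigma,\qquad \theta=X\beta/\sigma,\qquad \delta=X\tilde\beta/\sigma .
\]
Then $y\sim N(\theta,I)$ and the risk is $E\|\delta-\theta\|^2$. The residual $Y-X\hat\beta$ is independent of $y$, and its law does not involve $\beta$.

We label a model by the set $B$ of variables that it omits. Let $Q_B$ be the projection, of rank $|B|$, onto the orthogonal complement of the retained columns. The least squares fit of the model is $(I-Q_B)y$, and its log-likelihood ratio is $\lambda_B=\|Q_By\|^2$. If $B'\subset B$, then $Q_B-Q_{B'}$ is an orthogonal projection of rank $|B\setminus B'|$.

A criterion is a Borel map $y\mapsto\hat A(y)$ giving the omitted set. It may also depend on the residual, in which case we condition on the residual. Write $k=|\hat A|$, $Q=Q_{\hat A}$ and $\lambda=\lambda_{\hat A}$. The \emph{stability factor}
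\[
\tau=\sup\bigl\{t\ge1:\ \hat A\bigl((I-Q)y+sQy\bigr)=\hat A(y)\text{ for all }s\in[1,t]\bigr\}
\]
measures how far the lack of fit can be inflated before the selection changes. It is Lebesgue measurable, because projections of Borel sets are. Set
\[
\gamma=\frac1{2\log p},\qquad \epsilon=\frac{\gamma^2}{8},\qquad \eta=\frac{\epsilon\gamma}{p^2},
\]
so that $1/p\le\gamma<1/2$. For $k\ge3$, set
\[
q_k=\frac{2(k-2-\gamma)}{1+\gamma},\quad \bar q_k=(1-\gamma)q_k,\quad
K_k=\frac{10k}{\eta},\quad t_k=\Bigl(\frac{4kK_k}{\gamma}\Bigr)^{1/(k-2-\gamma)} .
\]
Define a weight $h\in[0,1]$ by $h=0$ if $k\le2$, and otherwise by
\begin{equation}
h=\min\Bigl\{1,\ \frac1{\lambda/q_k+K_k(1+\tau^2\lambda)\tau^{-(k-\gamma)}}
-\frac1{\tau^2\lambda/q_k+K_k(1+\tau^2\lambda)}\Bigr\}. \label{h}
\end{equation}
For $\tau=\infty$, this is read as the James--Stein weight $\min\{1,q_k/\lambda\}$. Finally, let
\[
f(y)=\sum_{|B|=3}(1+\lambda_B)^{-(1-\gamma)/2},\qquad b=\epsilon\nabla\log f,\qquad
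w(y)=\max_{|B|=3}\frac1{1+\lambda_B}.
\]
The \emph{minimax version} of the criterion is the estimator
\begin{equation}
\delta=h\,(I-Q)y+(1-h)\,(y+b). \label{est}
\end{equation}
It is a weighted average of the refitted selected model and a slightly shrunken full model.

\begin{thm}\label{main}
In model (\ref{model}) with known $\sigma$, the following hold for every criterion.

(i) For every $\beta$, the risk of (\ref{est}) is at most $p-0.2\,\eta\,E_\beta w(y)$, which is less than $p$.

(ii) If $k\ge3$, $\lambda\le\bar q_k$ and $\tau\ge t_k$, then (\ref{est}) equals the least squares fit of the selected model.
\end{thm}

The selected model is therefore kept unchanged when it passes a likelihood ratio test and a stability check. Since $4kK_k/\gamma=5120\,k^2p^2\log^4p$, the number $t_k$ decreases in $k$, and uniformly in $p\ge k$,
\begin{equation}
\lim_{k\to\infty}\frac{\bar q_k}{k}=2,\qquad \log t_k\le\frac{C\log p}{k},\qquad
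t_k\le C(p\log^2p)^{2/(k-2)}. \label{sizes}
\end{equation}

A refitted estimator jumps where the selection changes, and the jumps contribute to its risk (Tibshirani, 2015; Mikkelsen and Hansen, 2018). The weight $h$ removes the harmful jumps, one ray at a time. It comes from the Riccati equation associated with Stein's risk estimate; compare DasGupta and Strawderman (1997). A small deficit remains, and it is covered by $b$, which is a superharmonic shrinkage term in the manner of Stein (1981) and George (1986).

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Under the conditions of (ii), $1+\lambda\le2k$. The first denominator in (\ref{h}) is thus at most
\[
1-\gamma+2kK_k\,t_k^{-(k-2-\gamma)}=1-\gamma/2 .
\]
The second fraction is at most $1/K_k\le\gamma/2$. Hence $h=1$, which proves (ii).

For use in Section 5, we prove (i) with $y=\theta+\kappa z$, where $z\sim N(0,I)$ and $\kappa>0$. The theorem is the case $\kappa=1$. Let $Z=\max_{|B|=3}\|Q_Bz\|$. When $k\ge3$, the set $\hat A$ contains a triple, so
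\begin{equation}
h\le\min\{1,q_k/\lambda\}\le\frac{2p}{1+\lambda}\le2p\,w(y). \label{hbound}
\end{equation}
For each triple $B$, the values of $\sqrt{1+\lambda_B}$ at $y$ and at $\theta$ differ by at most $\kappa Z$. Therefore
\begin{equation}
(1+\kappa Z)^{-2}\le w(y)/w(\theta)\le(1+\kappa Z)^2. \label{wcomp}
\end{equation}
Below, $w$ without an argument means $w(y)$.

\emph{Step 1: the shrinkage term.} Put $u_B=(1+\lambda_B)^{-1/2}$ for $|B|=3$. We have $\nabla f=-(1-\gamma)\sum_Bu_B^{3-\gamma}Q_By$ and $u_B\|Q_By\|\le1$. It follows that
\begin{equation}
\|b\|\le\epsilon\sqrt w,\qquad |\ip zb|\le\epsilon Z. \label{bbound}
\end{equation}
Since $Q_B$ has rank three,
\[
\dv\nabla u_B^{1-\gamma}=-(1-\gamma)(3+\gamma\lambda_B)u_B^{5-\gamma}\le-\gamma(1-\gamma)u_B^{3-\gamma}.
\]
There are fewer than $p^3$ triples, so H\"older's inequality gives
\[
\frac{\sum_Bu_B^{3-\gamma}}{\sum_Bu_B^{1-\gamma}}
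\ge p^{-6/(3-\gamma)}\Bigl(\sum_Bu_B^{3-\gamma}\Bigr)^{2/(3-\gamma)}
\ge p^{-2-\gamma}w=e^{-1/2}p^{-2}w .
\]
Now $2\dv b=2\epsilon(\dv\nabla f)/f-(2/\epsilon)\|b\|^2$. Also $2(1-\gamma)e^{-1/2}\ge0.6$ and $2/\epsilon\ge1+1/\gamma$. The field $b$ is smooth with bounded derivatives, so Stein's identity yields
\begin{equation}
\frac2\kappa E\ip zb=2E\dv b\le-0.6\,\eta\,Ew-(1+1/\gamma)E\|b\|^2. \label{step1}
\end{equation}

\emph{Step 2: integration along rays.} Fix a set $A$ with $k=|A|\ge3$. Use polar coordinates $y=a+r\omega$, where $Q_Aa=0$, $r>0$, and $\omega$ is a unit vector in the range of $Q_A$. Lebesgue measure is $r^{k-1}dr\,d\omega\,da$.

Fix $a$ and $\omega$, and consider the connected components of $\{r:\hat A(a+r\omega)=A\}$. On a one-point component, $\tau=1$ and $h=0$. The other components are countably many intervals. On one with endpoints $r_0<R\le\infty$, we have $\tau=R/r$ and
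\[
h(r)=\min\{1,v(r)-v(R)\},\qquad v(r)=\bigl(r^2/q_k+\xi r^{k-\gamma}\bigr)^{-1},
\]
where $\xi=K_k(1+R^2)R^{-(k-\gamma)}$. If $R=\infty$, then $\xi=v(R)=0$. Differentiation gives
\[
2\{(k-\gamma)v+rv'\}=\frac{2(k-2-\gamma)}{q_k}\,r^2v^2=(1+\gamma)r^2v^2 .
\]
We claim that, almost everywhere on the interval,
\begin{equation}
2(kh+rh')\ge2\gamma h+(1+\gamma)r^2h^2-2kv(R). \label{ode}
\end{equation}
Where $h<1$, this follows from the preceding identity and $v\ge h$. Where $h=1$, it follows from $r^2\le q_k$. The last term in (\ref{ode}) satisfies
\[
2kv(R)\le\frac{2k}{K_k(1+r^2)}\le0.2\,\eta\,w .
\]

Let $\phi(r)$ be the density of $y$ at $a+r\omega$, so that $\phi'=-\ip z\omega\phi/\kappa$. Integrating by parts,
\[
-\frac1\kappa\int_{r_0}^R\ip z{hr\omega}\,\phi\,r^{k-1}dr=\int_{r_0}^Rhr^k\phi'\,dr
\le-\int_{r_0}^R(kh+rh')\,\phi\,r^{k-1}dr .
\]
Indeed, $hr^k\phi$ vanishes at the upper endpoint and is non-negative at the lower one. Apply (\ref{ode}), sum over the intervals, integrate over $a$ and $\omega$, and sum over $A$. These operations are justified because $h\|Qy\|\le\sqrt{2p}$. We obtain
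\begin{equation}
-\frac2\kappa E\ip z{hQy}\le-2\gamma Eh-(1+\gamma)E(h^2\lambda)+0.2\,\eta\,Ew. \label{step2}
\end{equation}

\emph{Step 3: the risk.} Since $\delta-y=(1-h)b-hQy$,
\[
\|\delta-y\|^2\le G:=(1+\gamma)h^2\lambda+(1+1/\gamma)\|b\|^2 .
\]
Let $D=\kappa^{-2}E\|\delta-\theta\|^2-p=2\kappa^{-1}E\ip z{\delta-y}+\kappa^{-2}E\|\delta-y\|^2$. By (\ref{bbound}), (\ref{step1}) and (\ref{step2}),
\begin{equation}
D\le-0.4\,\eta\,Ew+(\kappa^{-2}-1)EG+2E\{h(\epsilon Z/\kappa-\gamma)\}. \label{master}
\end{equation}

Suppose that $1\le\kappa\le2$. The second term is then non-positive. By (\ref{hbound}) and (\ref{wcomp}), the third is at most
\[
16\epsilon p\,w(\theta)\,E\{(1+Z)^3;\,Z>8/\gamma\}.
\]
We have $(1+Z)^3\le21e^{Z^2/8}$ and $Ee^{Z^2/4}\le2^{3/2}\binom p3\le p^3/2$. The last expectation is thus at most $10.5\,p^3e^{-8/\gamma^2}\le10.5\,p^{-29}$. Moreover $E(1+Z)^2\le2+2p\le3p$, so (\ref{wcomp}) and Jensen's inequality give $w(\theta)\le12p\,Ew$. The third term in (\ref{master}) is therefore at most $2016\,\epsilon p^{-27}Ew\le0.2\,\eta\,Ew$. Hence
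\begin{equation}
D\le-0.2\,\eta\,Ew\le-\frac{\eta\,w(\theta)}{60p}\qquad\text{for }1\le\kappa\le2, \label{gain}
\end{equation}
and (i) follows. \hfill$\Box$

\section{Selection accuracy}

\subsection{Comparison with an arbitrary selection rule}

A selection rule is any measurable function of $Y$ that returns a model. Examples are AIC, BIC, the CMC, stepwise search and the support of a tuned lasso. The next theorem places no condition on the signal strength or on the correlations of the predictors.

\begin{thm}\label{free}
In model (\ref{model}) with known $\sigma$, let $\hat A$ be any selection rule. There is an estimator $\tilde\beta$ with $\mathcal R(\tilde\beta,\beta)<p$ for all $\beta$, such that for every $\beta$ with $m\ge1$,
\begin{equation}
P_\beta(\tilde\beta=\hat\beta^t)\ \ge\ P_\beta(\hat A=A^t)-\frac{C\log p}{\sqrt m}. \label{match}
\end{equation}
If $\hat A$ minimizes $\lambda_B+\mathrm{pen}(B)$ for a deterministic penalty, with ties broken in a fixed order, then $\tilde\beta$ can be taken to be its minimax version (\ref{est}).
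\end{thm}

When $m/\log^2p\to\infty$, every consistency theorem for a selection rule in this model thus transfers, under the same conditions, to an estimator that dominates least squares. This includes theorems with sharp constants. For a general rule the result is an existence statement, and the estimator uses the residual as a randomizing device. The proof rests on the convexity of sections of Bayes decision regions, an idea familiar from Matthes and Truax (1967).

\medskip
\noindent{\bf Proof of Theorem \ref{free}.}
Take $C$ large enough that (\ref{match}) is vacuous for $m\le2$. Call a criterion an \emph{interval criterion} if every set $\{r>0:\hat A(a+r\omega)=A\}$ in Step 2 above is an interval, possibly empty.

We first prove (\ref{match}) for the minimax version of an interval criterion. Use polar coordinates for $A=A^t$. Then $r^2\sim\chi^2_m$, independently of $(a,\omega)$. Let $R=R(a,\omega)$ be the upper endpoint of the interval. If $\hat A=A^t$ and $\tau<t_m$, then $R/t_m<r\le R$. By Stirling's lower bound, the density of $\log r$ is at most
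\[
2(m/2)^{m/2}e^{-m/2}/\Gamma(m/2)\le\sqrt{m/\pi}.
\]
Theorem \ref{main}(ii) now gives
\[
P_\beta(\tilde\beta=\hat\beta^t)\ge P_\beta(\hat A=A^t)-\sqrt{m/\pi}\,\log t_m-P(\chi^2_m>\bar q_m).
\]
With (\ref{sizes}) and Chebyshev's inequality, this proves (\ref{match}).

A penalized criterion is an interval criterion. Indeed, along a ray for $A$, the difference $\lambda_A-\lambda_B=\|(I-Q_B)(a+r\omega)\|^2-\|a\|^2$ is convex in $r$ for every $B$. This proves the last assertion of the theorem.

Now let $\hat A$ be arbitrary. Write $A(\theta)$ for the inactive set at $\theta$, write $T(\theta)$ for the right side of (\ref{match}), and let $L_\theta(y)=\exp(\ip\theta y-\|\theta\|^2/2)$. Consider randomized estimators for which $g=\delta-y$ satisfies $\|g\|\le\sqrt{2p}+1$. These include all estimators (\ref{est}). Represent such an estimator by the joint law $\Pi$ of $(y,g)$ at $\theta=0$. These laws form a convex and weakly compact set.

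The first marginal of $\Pi$ is fixed, so truncation in $y$ changes the following two integrals by uniformly small amounts. Consequently, the risk $\int\|y+g-\theta\|^2L_\theta\,d\Pi$ is continuous in $\Pi$, and
\[
S_\theta(\Pi)=P_\theta(\tilde\beta=\hat\beta^t)=\int\mathbf 1\{g=-Q_{A(\theta)}y\}\,L_\theta\,d\Pi
\]
is upper semicontinuous, the event being closed. The set $\mathcal K$ of laws that obey the risk bound of Theorem \ref{main}(i) at every $\theta$ is therefore convex and compact.

Take parameters $\theta_1,\dots,\theta_N$, each with $m\ge3$, and a probability vector $(\pi_i)$. Put
\[
F_B=\sum_{i:A(\theta_i)=B}\pi_iL_{\theta_i}.
\]
The average success probability of a rule $\hat A$ is $E_0F_{\hat A}(y)$. It is largest for the criterion that maximizes $F_B(y)$, with ties broken in a fixed order. Along a ray for $A$, the function $F_A$ is constant and every $F_B$ is convex. This Bayes criterion is thus an interval criterion. By the first part of the proof, its minimax version gives a law $\Pi\in\mathcal K$ with
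\[
\sum_i\pi_i\{S_{\theta_i}(\Pi)-T(\theta_i)\}\ge0 .
\]
The left side is affine and continuous in $(\pi_i)$, and affine and upper semicontinuous in $\Pi$. Both variables range over compact convex sets, so the minimum over $(\pi_i)$ and the maximum over $\Pi$ can be interchanged (Sion, 1958). Hence one $\Pi\in\mathcal K$ has $S_{\theta_i}(\Pi)\ge T(\theta_i)$ for all $i$.

The closed sets $\{\Pi\in\mathcal K:S_\theta(\Pi)\ge T(\theta)\}$ thus have the finite intersection property, and so have a common element. This law can be generated from $y$ and an independent uniform variable. Since $n>p$, the residual supplies such a variable. \hfill$\Box$

\subsection{A constrained minimum criterion}

A criterion built for stability does much better than (\ref{match}). Fix $\alpha\in(0,1)$. Call an omitted set $B$ with $|B|\ge3$ \emph{plausible} if
\begin{equation}
\lambda_B-\lambda_{B'}\le24\,t_{|B|}^2\,|B\setminus B'|\log(p/\alpha)\qquad\text{for all }B'\subsetneq B. \label{cmc}
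\end{equation}
Select the smallest plausible model, that is, the largest plausible $B$, with ties broken in a fixed order. If there is none, select the full model. This applies the principle of Tsao (2021), but tests each model against all of its extensions, in the spirit of Baraud, Huet and Laurent (2003).

We measure signal strength by the usual separation margin (Shen, Pan, Zhu and Zhou, 2013; see also Guo, Zhu and Fan, 2020),
\[
\Delta(\beta)^2=\min_{B\ne A^t,\ |B|\ge m}\frac{\|Q_B\theta\|^2}{|B\setminus A^t|},
\]
with $\Delta(0)=\infty$. If $X^TX=nI$, then $\Delta(\beta)=\sqrt n\,\min_{j\notin A^t}|\beta_j|/\sigma$.

\begin{thm}\label{cmcthm}
In model (\ref{model}) with known $\sigma$, let $\tilde\beta$ be the minimax version of criterion (\ref{cmc}). Its risk is less than $p$ for all $\beta$. If $m\ge3$ and $\Delta(\beta)\ge9\,t_m\sqrt{\log(p/\alpha)}$, then
\[
P_\beta(\tilde\beta\ne\hat\beta^t)\le\alpha+P(\chi^2_m>\bar q_m).
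\]
\end{thm}

By (\ref{sizes}) and Chernoff's bound, the last probability is at most $\exp\{-(c^*-o(1))m\}$ as $m\to\infty$, uniformly in $p$. For $m\ge\log p$, the factor $t_m$ is bounded. With $\alpha=1/p$, the signal condition is then of order $\sqrt{\log p}$, which is necessary for any method even on orthogonal designs (Butucea, Ndaoud, Stepanova and Tsybakov, 2018).

The gain in risk can be far larger than the uniform gain in Theorem \ref{main}. Since $\|\delta-y\|\le\sqrt{2p}+1$, the Cauchy--Schwarz inequality gives
\[
\mathcal R(\tilde\beta,\beta)\le p-m+Cp\,P_\beta(\tilde\beta\ne\hat\beta^t)^{1/2},
\]
where $p-m$ is the risk of $\hat\beta^t$.

\medskip
\noindent{\bf Proof of Theorem \ref{cmcthm}.}
The risk bound is Theorem \ref{main}(i). Write $A=A^t$, $t=t_m$, $\ell=\log(p/\alpha)$ and $z=y-\theta$. For $1\le s\le t$, put $z_s=(I-Q_A)z+sQ_Az$, so that the inflated data are $\theta+z_s$. For $B\ne A$ with $|B|\ge m$, let $H_B=Q_B-Q_{A\cap B}$. This projection has rank $|B\setminus A|\ge1$. Consider the event on which
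\begin{align*}
\|(Q_A-Q_{B'})z\|^2&\le16\ell\,|A\setminus B'| &&\text{for all }B'\subsetneq A,\\
\|H_Bz_s\|^2&\le16t^2\ell\,|B\setminus A| &&\text{for all such }B\text{ and }s\in\{1,t\}.
\end{align*}
The covariance of $z_s$ is at most $t^2I$. Hence an inequality involving a projection of rank $d$ fails with probability at most $P(\chi^2_d>16d\ell)\le(\sqrt2e^{-4\ell})^d$. Since $|A\setminus B|\le|B\setminus A|$, there are at most $3p^{2d}$ inequalities of rank $d$. The event therefore fails with probability at most
\[
3\sum_{d\ge1}\bigl(\sqrt2\,\alpha^4/p^2\bigr)^d\le\alpha .
\]

On this event, convexity extends the second line to all $s\in[1,t]$. The first line shows that $A$ is plausible at $\theta+z_s$. For any other $B$ with $|B|\ge m$, we have $H_B\theta=Q_B\theta$. With $d=|B\setminus A|$, this gives
\[
\|H_B(\theta+z_s)\|^2\ge d\bigl(\Delta(\beta)-4t\sqrt\ell\bigr)^2\ge25\,d\,t^2\ell>24\,d\,t_{|B|}^2\ell .
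\]
Thus $B$ violates (\ref{cmc}) with $B'=A\cap B$. The criterion returns $A$ for every $s\in[1,t]$, so $\tau\ge t_m$. Since $\lambda_A\sim\chi^2_m$, Theorem \ref{main}(ii) completes the proof. \hfill$\Box$

\section{Limits of minimax selection}

We now show that the two features of Theorem \ref{cmcthm} caused by minimaxity, the $\chi^2$ tail and the factor $t_m$, cannot be avoided. Both proofs use Bayes risk comparisons in the manner of Blyth (1951), and both cover randomized estimators.

Under the prior $\theta\sim N(0,\Sigma)$, the posterior mean is $\delta_\Sigma=y-(I+\Sigma)^{-1}y$, with Bayes risk $p-\tr(I+\Sigma)^{-1}$. Also $E\|\delta_\Sigma-y\|^2=\tr(I+\Sigma)^{-1}$. Under the marginal law of $y$, every minimax $\delta$ therefore satisfies
\begin{equation}
E\|\delta-\delta_\Sigma\|^2\le\tr(I+\Sigma)^{-1},\qquad E\|\delta-y\|^2\le4\tr(I+\Sigma)^{-1}. \label{blyth}
\end{equation}

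\subsection{The smallest selection error}

Define the error of $\tilde\beta$ for strong signals with inactive set $A$ by
\[
e(\tilde\beta,A)=\lim_{x\to\infty}\ \sup_{\beta:\ A^t=A,\ \Delta(\beta)\ge x}
P_\beta\bigl(\{j:\tilde\beta_j=0\}\ne A\bigr).
\]

\begin{thm}\label{lower}
For every design, every minimax estimator $\tilde\beta$ and every $A$ with $|A|=m\ge1$,
\[
e(\tilde\beta,A)\ge\exp\bigl\{-c^*m-C\sqrt{m\log(m+1)}\bigr\}.
\]
\end{thm}

Combining this with Theorem \ref{cmcthm} for $\alpha=e^{-p}$ gives the exact exponent.

\begin{cor}
In model (\ref{model}) with known $\sigma$, uniformly over designs and sets $A$ of size $m$,
\[
\inf_{\tilde\beta\ \mathrm{minimax}}e(\tilde\beta,A)=\exp\{-(c^*+o(1))m\}\qquad\text{as }m\to\infty .
\]
One estimator attains this rate for all $A$ at once. Along any sequence of designs and non-empty sets $A$, minimax estimators with $e(\tilde\beta,A)\to0$ exist if and only if $m\to\infty$.
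\end{cor}

\noindent{\bf Proof of Theorem \ref{lower}.}
Take $\Sigma=L(I-Q_A)+\rho Q_A$ with $\rho=1+1/m$, and let $L\to\infty$. Under the marginal law, $W=\|Q_Ay\|^2/(1+\rho)$ is $\chi^2_m$. On the event $F=\{Q_A\delta=0\}$,
\[
\|\delta-\delta_\Sigma\|^2\ge\|Q_A\delta_\Sigma\|^2=\rho^2W/(1+\rho).
\]
By (\ref{blyth}), $E(W;F)\le m/\rho^2+o(1)$. Hence $E(W;F^c)\ge m/(m+1)-o(1)$.

Laurent and Massart (2000) show that $P(\chi^2_d>d+2\sqrt{dx}+2x)\le e^{-x}$. Applying this with $d=m+2$ and $x=\log(2m+2)$ gives a number $w_0\le m+C\sqrt{m\log(m+1)}$ such that
\[
E(W;W>w_0)=m\,P(\chi^2_{m+2}>w_0)\le\frac m{2(m+1)} .
\]
It follows that $P(F^c,\,W\le w_0)\ge1/(4w_0)-o(1)$.

Now replace the prior by $N(0,L(I-Q_A))$. The new marginal law of $y$ has density $(1+\rho)^{m/2}e^{-\rho W/2}$ with respect to the old one. The new probability of $F^c$ is thus at least
\[
\frac{2^{m/2}e^{-\rho w_0/2}}{4w_0}-o(1)\ge\exp\bigl\{-c^*m-C\sqrt{m\log(m+1)}\bigr\}-o(1).
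\]
Under the new prior, $A^t=A$ almost surely and $\Delta(\beta)\to\infty$ in probability. On $F^c$, the estimator selects a variable in $A$. The theorem follows. \hfill$\Box$

\subsection{The required signal strength}

\begin{thm}\label{signal}
Fix $m\ge3$ and $\pi_0\in(0,1)$. There is $c_0=c_0(m,\pi_0)>0$ such that, for all large $p$ and all $n>p$, some full-rank design has the following property. For every minimax estimator, there is a $\beta$ with exactly $m$ zero coordinates and
\[
\Delta(\beta)\ge c_0\,p^{2/(m-2)}
\]
at which the true model is selected with probability less than $\pi_0$.
\end{thm}

For fixed $m\ge3$ and large $p$, Theorem \ref{cmcthm} with $\alpha=1/p$ gives a success probability bounded away from zero on every design once
\[
\Delta(\beta)\ge C(p\log^2p)^{2/(m-2)}\sqrt{\log p}.
\]
The exponent $2/(m-2)$ is therefore sharp. Without minimaxity, order $\sqrt{\log p}$ suffices, by the proof of Theorem \ref{cmcthm} with every $t_k$ replaced by 1.

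\medskip
\noindent{\bf Proof of Theorem \ref{signal}.}
Take $\sigma=1$, $J=\lfloor p/m\rfloor$ and $R=c_0p^{m/(m-2)}$. Let $e_0,\dots,e_{p-1}$ be the standard basis of $\R^p$. Arrange $mJ$ of the variables in $m$ groups of size $J$. Assign the vector $e_i-(l/J)e_0$ to variable $l$ of group $i$, and assign $e_0$ to each remaining variable. Let $g_j$ be the vector assigned to variable $j$, and let $\Gamma$ be the matrix with rows $g_j$.

For small $\zeta>0$, take $X=(\Gamma+\zeta I)^{-1}$, padded with $n-p$ zero rows. Then $\beta=(\Gamma+\zeta I)\theta$, and $Q_B$ projects onto the span of the rows of $\Gamma+\zeta I$ indexed by $B$.

For $\mathbf l\in\{1,\dots,J\}^m$, let $A_{\mathbf l}$ consist of variable $l_i$ from each group $i$. Put
\[
v_{\mathbf l}=e_0+\sum_{i=1}^m(l_i/J)e_i,\qquad \theta^0=xv_{\mathbf l}+\chi,\qquad
\theta=(I-Q_{A_{\mathbf l}})\theta^0 .
\]
Here $x$ is uniform on $[R,2R]$, and $\chi$ is an independent $N(0,pR^2I)$ vector in the span of $e_{m+1},\dots,e_{p-1}$. The vectors $g_j$, $j\in A_{\mathbf l}$, are linearly independent and orthogonal to $\theta^0$. Hence $\theta\to\theta^0$ as $\zeta\to0$.

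We next bound the margin in this limit. For $j\notin A_{\mathbf l}$,
\[
|\ip{g_j}{\theta^0}|/\|g_j\|\ge R/(\sqrt2J).
\]
So the inactive set of $\theta$ is eventually $A_{\mathbf l}$. Let $d=|B\setminus A_{\mathbf l}|\ge1$. If $d\le m$, the same display gives $\liminf\|Q_B\theta\|^2/d\ge R^2/(2mJ^2)$. If $d>m$, then $B$ contains an ungrouped variable or two variables from one group. The range of $Q_B$ then contains vectors converging to $e_0$, and $\liminf\|Q_B\theta\|^2/d\ge R^2/p$. Both bounds exceed $R^2/p^2$.

We can therefore fix $\zeta$, without reference to any estimator, so that two properties hold for every $\mathbf l$. First, with probability at least $7/8$, we have $A^t=A_{\mathbf l}$ and $\Delta(\beta)\ge R/p$. Second, for $z\sim N(0,I)$ independent of $\theta^0$, the laws of $\theta+z$ and $\theta^0+z$ are within $\pi_0/8$ in total variation.

Suppose that a minimax estimator succeeds with probability at least $\pi_0$ whenever $\beta$ has $m$ zeros and $\Delta(\beta)\ge R/p$. Choose $a>0$ with $P(\chi^2_m<a^2)=\pi_0/8$, and define the disjoint events
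\[
E_{\mathbf l}=\bigl\{\{j:\tilde\beta_j=0\}=A_{\mathbf l},\ \|\delta-y\|\ge a\bigr\}.
\]
When $A_{\mathbf l}$ is omitted, $\|\delta-y\|\ge\|Q_{A_{\mathbf l}}y\|$. So $E_{\mathbf l}$ has probability at least $6\pi_0/8$ for $y=\theta+z$, and at least $5\pi_0/8$ for $y=\theta^0+z$. Write $y'=(y_0,\dots,y_m)$. Under the latter law and for large $p$, the event $E_{\mathbf l}\cap\{\|y'\|\le3R\sqrt{m+1}\}$ still has probability at least $\pi_0/2$. Under the same law, the density of $y'$ is at most $1/R$.

Compare this with the marginal law $M$ of $y$ for the Gaussian prior whose covariance $\Sigma$ is $R^2I$ on the first $m+1$ coordinates and $pR^2I$ on the others. Under $M$, the density of $y'$ on the ball above is at least $c_1R^{-m-1}$, where $c_1=c_1(m)>0$. In both cases the other coordinates are independent of $y'$ and have the same law. Hence $M(E_{\mathbf l})\ge c_1\pi_0R^{-m}/2$. Summing over $\mathbf l$ and using (\ref{blyth}),
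\[
J^ma^2c_1\pi_0R^{-m}/2\ \le\ E_M\|\delta-y\|^2\ \le\ 4(m+2)/R^2 .
\]
Thus $R^{m-2}\ge c_2p^m$ for some $c_2=c_2(m,\pi_0)>0$. This is a contradiction if $c_0^{m-2}<c_2$. \hfill$\Box$

\section{Unknown error variance}

Let $\nu=n-p$ and $\hat\sigma^2=\|Y-X\hat\beta\|^2/\nu$. We use the construction of Section 2 with $\sigma^2$ replaced throughout by $\tilde\sigma^2=3\hat\sigma^2/4$.

\begin{thm}\label{unknown}
There is an absolute constant $C_0$ such that the following hold in model (\ref{model}) when $\nu\ge C_0\log p$. For every criterion, the resulting estimator has risk less than $p$ for all $\beta$ and $\sigma$. For criterion (\ref{cmc}), if $m\ge3$ and $\Delta(\beta)\ge9\,t_m\sqrt{\log(p/\alpha)}$, then
\[
P(\tilde\beta\ne\hat\beta^t)\le\alpha+P(\chi^2_m>2\bar q_m/3)+2e^{-c\nu}.
\]
\end{thm}

Since $2\bar q_m/(3m)\to4/3$, this bound tends to zero when $m\to\infty$ and $\alpha\to0$.

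\medskip
\noindent{\bf Proof of Theorem \ref{unknown}.}
Condition on the residual, and put $\kappa=\sigma/\tilde\sigma$ and $\theta_1=X\beta/\sigma$. The rescaled data are $y=\kappa(\theta_1+z)$. The conditional risk minus $p$ is the quantity $D$ in (\ref{master}), with $\theta=\kappa\theta_1$.

For $1\le\kappa\le2$, we have $w(\theta)\ge w(\theta_1)/4$. Then (\ref{gain}) gives $D\le-cp^{-6}w(\theta_1)$.

For general $\kappa$, (\ref{hbound}) and (\ref{bbound}) give $G\le Cp^2w(y)$ and $h\le2p\,w(y)$. Also
\[
w(y)\le(1+\kappa^{-2})\,w(\theta_1+z)\le(1+\kappa^{-2})(1+Z)^2w(\theta_1).
\]
Since $Z\le\|z\|$, (\ref{master}) yields $D\le Cp^4(1+\kappa^{-2})^2w(\theta_1)$.

The variable $\kappa^{-2}$ is distributed as $3\chi^2_\nu/(4\nu)$. Its fourth moment is bounded, and $P(\kappa\notin[1,2])\le2e^{-c\nu}$. By the Cauchy--Schwarz inequality,
\[
ED\le w(\theta_1)\bigl(-cp^{-6}+Cp^4e^{-c\nu}\bigr),
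\]
which is negative if $C_0$ is large enough.

Finally, $2/3\le\tilde\sigma^2/\sigma^2\le1$ except with probability $2e^{-c\nu}$. On this event, in units of the true variance, the constant 24 in (\ref{cmc}) becomes a number in $[16,24]$, and $\bar q_m$ becomes a number at least $2\bar q_m/3$. The proof of Theorem \ref{cmcthm} applies to every constant in $[16,24]$, and gives the stated bound. \hfill$\Box$

\section{Concluding remarks}

In the Gaussian linear model, the conflict between selection and estimation is a consequence of having few inactive variables. With many of them, the risk saved by removing them pays for the selection. For strong signals, a guarantee of the form $1-\alpha$ is compatible with minimaxity until $\log(1/\alpha)$ reaches about $0.153\,m$, and no further.

The construction has practical limitations. When $h<1$, the estimator (\ref{est}) need not be sparse. Computing it requires the underlying criterion, which may involve a best subset search. Our constants are also conservative: $t_m$ is about $1.05$ for $(p,m)=(1000,950)$, but about $7.4$ for $(p,m)=(30,15)$. We have not studied its numerical performance.

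Several questions remain open. The conclusion of Theorem \ref{free} with a vanishing loss holds when $m/\log^2p\to\infty$ and fails for fixed $m$, but we do not know the exact boundary. The exponent $c^*$ is shown to be attained only for known variance. Our proofs also use normal errors and prediction loss, so they do not cover other quadratic losses or the logistic and Poisson models considered by Tsao (2021).

\end{document}
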